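# The Detection Boundary of Oracle Conformal Martingales for Histogram and Hölder Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal martingale sees a sequence of scores only through its ranks. Its power is therefore limited by the information in the ranks, however the bets are chosen and the threshold is calibrated. We determine this limit, up to constant factors, for a single change between two *known* score densities that lie between $1/2$ and $3/2$ and are constant on $J$ equal bins. With $\tau$ observations before the change, $n$ after it and $T=\tau+n$, the worst-case detection boundary for a small $L^2$ separation $\varepsilon$ is $\varepsilon^2\tau n/T\asymp\sqrt d$. Here $d$ equals $1$, $J^3/T^{3/2}$, $J$ and $J^4/T^3$ in four ranges separated by $J=T^{1/2}$, $T^{3/4}$ and $T$. Above the boundary, the oracle conformal likelihood-ratio process detects every such change with high probability at Ville's threshold. Below it, some change defeats every procedure based on the conformal $p$-values, even one that is told both densities and the change point. For $s$-Hölder densities with the same bounds and comparable sample sizes, the critical separation is $T^{-7s/(8s+6)}$ when $5/12\le s\le1$, and it follows two other powers for smaller $s$. We also show that reducing the signal by a constant factor can raise the worst-case delay from at most $\tau$ to order $\tau^{4/3}$.

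**Keywords:** conformal martingales; e-processes; reference-null calibration; rank tests; detection boundary; detection delay.

## 1 Introduction

Distribution-shift detection calls for an alarm soon after the law of a data stream changes, together with a bound on the probability of a false alarm. Conformal martingales provide such a bound without a model for the data (Vovk et al., 2003). Each observation is reduced to a real score, the score is ranked among its predecessors, and a bettor wagers against the uniformity of the resulting $p$-values. Validity needs only exchangeability. Power depends on the bets, on the rejection threshold, and on how much of the change survives ranking.

Ding et al. (2026) lower Ville's threshold $1/\alpha$ by calibrating on simulated null paths, and they analyze histogram bets with and without restarts. Their benchmark is the oracle process, which is the likelihood ratio of the $p$-values under the true change. Suppose that $\tau$ observations precede the change and $n$ follow it. By their Theorem 4.1, the oracle misses the threshold $1/\alpha$ with probability at most
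$$
2\alpha^{-1/2}\exp(-\Delta^2r/4),\qquad r=\frac{\tau n}{\tau+n},
$$
where $\Delta$ is the distance from $1/2$ of the probability that a pre-change score exceeds a post-change score. This bound says nothing when $\Delta=0$. We ask how far $\Delta$ can be replaced by the $L^2$ distance between the two densities, and whether other bets or a calibrated threshold can help where it cannot.

Earlier results suggest that ranking costs little. Ranks are asymptotically sufficient for local alternatives in a fixed direction (Hájek et al., 1999) and in Bahadur's sense (Hájek, 1974). For a fixed pair of distributions and a growing change point, Bhattacharyya and Ramdas (2026) construct conformal detectors with first-order optimal delay. Known obstructions come from a score that fails to register the change (Hallberg Szabadváry, 2026) or from a short pre-change sample (Kuang and Xia, 2026; Bhattacharyya and Ramdas, 2026).

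Another line of work treats alternatives that are *unknown* to the tester. There, $J$ bins cost a factor $\sqrt J$ in sample size (Ingster, 1987; Paninski, 2008). The work closest to ours is that of Diakonikolas et al. (2015). Through an analysis of order-based tests, they obtain the sample size $\max\{J^{4/5}\varepsilon^{-6/5},J^{1/2}\varepsilon^{-2}\}$ for comparing two unknown distributions over $J$ arbitrary intervals. Ferreira Pinto and Harms (2023) obtain $(J/\varepsilon)^{4/5}+J^{1/2}\varepsilon^{-2}$, up to logarithms, for testing uniformity from the parities of a sorted sample.

Here we give the tester full knowledge of the alternative, so that any loss is caused by ranking. For equal sample sizes, the last two of our four ranges lead to the expressions found by Ferreira Pinto and Harms in their problem, and the exponent $4/5$ goes back to Diakonikolas et al. To our knowledge, the range $T^{1/2}<J<T^{3/4}$ and the complete boundary for known alternatives and arbitrary $(\tau,n)$ are new. We make three contributions.

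1. For $J$-bin densities with values in $[1/2,3/2]$ and small separation, we prove a lower bound for all betting rules, restart schemes and calibrated thresholds applied to the given scores.

2. We show that the oracle process with the uncalibrated threshold $1/\alpha$ matches this bound up to a constant. At a fixed level and target power, calibration can therefore improve the oracle's worst-case separation only by a constant factor.

3. We derive the corresponding boundary for Hölder densities of smoothness $s\le1$, which has transitions at $s=5/12$ and $s=1/4$ for comparable sample sizes. We also exhibit a polynomial jump in the worst-case detection delay.

Section 2 describes the model, and Section 3 states the power and delay results. Section 4 presents the two propositions behind them. Section 5 discusses limitations. All proofs are given in the appendices.

## 2 Conformal Procedures and the Oracle Benchmark

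### 2.1 The change-point model

The scores $X_1,X_2,\ldots$ are independent. The first $\tau\ge1$ have density $f_0$ and the rest have density $f_1$. For $n\ge1$, write
$$
T=\tau+n,\qquad r=\frac{\tau n}{T},\qquad p_t=\frac{\#\{i<t:X_i>X_t\}+U_t}{t},
$$
where the $U_t$ are independent uniform variables, independent of the scores. Let $P_t$ be the law of $(p_1,\ldots,p_t)$. When $f_0=f_1$, this is the uniform law $Q_t$ on $[0,1]^t$. We abbreviate $P=P_T$ and $Q=Q_T$.

As Ding et al. (2026, Remark 4.2) observe, the integers $\lfloor tp_t\rfloor$ determine the ordering of the scores. Observing the $p$-values is thus equivalent to observing this ordering and the $U_t$. The oracle process and its alarm time are
$$
M_t^\star=\frac{dP_t}{dQ_t},\qquad D^\star=\inf\{t:M_t^\star>1/\alpha\}.
$$
Since $M_t^\star=1$ for $t\le\tau$, the oracle never stops before the change.

A *level-$\alpha$ conformal procedure* is an alarm time $D$ such that the event $\{D\le T\}$ is determined by $p_1,\ldots,p_T$ and auxiliary variables, and has probability at most $\alpha$ when there is no change. The auxiliary variables are independent of the $p$-values, and their law is unaffected by the change. A bank of simulated null paths is an example, so the calibrated conformal martingales of Ding et al. are included. The procedure may be designed with knowledge of $(f_0,f_1,\tau,n)$. Every such procedure satisfies
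$$
\mathbb P(D\le T)\le\alpha+\operatorname{TV}(P,Q).\tag{1}
$$

### 2.2 Alternatives and their effective dimension

We consider pairs $(f_0,f_1)$ of densities on $[0,1]$ with
$$
\tfrac12\le f_0,f_1\le\tfrac32,\qquad \|f_1-f_0\|_2\ge\varepsilon .
$$
Such a pair belongs to $\mathcal H_J(\varepsilon)$ if both densities are constant on each of $J$ equal bins. For $0<s\le1$, it belongs to $\mathcal C_s(\varepsilon)$ if both densities satisfy $|f(x)-f(y)|\le|x-y|^s$.

For real $J>0$ and $T\ge1$, define
$$
d(J,T)=\max\Big\{1,\ \min\Big(\frac{J^3}{T^{3/2}},J\Big),\ \frac{J^4}{T^3}\Big\}
=\begin{cases}
1,&J\le T^{1/2},\\
J^3/T^{3/2},&T^{1/2}\le J\le T^{3/4},\\
J,&T^{3/4}\le J\le T,\\
J^4/T^3,&J\ge T.
\end{cases}
$$
This function is nondecreasing in $J$ and nonincreasing in $T$. For $x\ge1$,
$$
d(xJ,T)\le x^4d(J,T),\qquad d(J,T)\le x^3d(J,xT).\tag{2}
$$

## 3 Limits on Power and Detection Delay

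### 3.1 Histogram changes

**Theorem 3.1 (Detection boundary for histogram changes).** *Fix $\alpha,\delta\in(0,1)$. There are constants $0<c_*\le C_*$, depending only on $\alpha$ and $\delta$, such that the following hold for all integers $\tau,n\ge1$ and $J\ge2$ and all $\varepsilon>0$.*

*(i) If $r\varepsilon^2\ge C_*\sqrt{d(J,T)}$, then $\mathbb P(D^\star\le T)\ge1-\delta$ for every pair in $\mathcal H_J(\varepsilon)$.*

*(ii) If $\varepsilon^2\le c_*$ and $r\varepsilon^2\le c_*\sqrt{d(J,T)}$, then some pair in $\mathcal H_J(\varepsilon)$, which may depend on $(\tau,n)$, has $\operatorname{TV}(P,Q)\le\delta$. For this pair, every level-$\alpha$ conformal procedure has $\mathbb P(D\le T)\le\alpha+\delta$.*

**Remark 3.2.** If $F_0$ is the pre-change distribution function, then
$$
\Delta=\Big|\int(F_0-\tfrac12)(f_1-f_0)\Big|\le\tfrac12\|f_1-f_0\|_2 .
$$
For $J=O(\sqrt T)$, part (i) therefore weakens the sufficient condition $r\Delta^2\to\infty$ to $r\|f_1-f_0\|_2^2\to\infty$ on this class. Part (ii) gives the additional signal required for larger $J$.

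**Remark 3.3.** The factor $\sqrt d$ is a cost of ranking. With access to the scores, put $g=f_1-f_0$ and $y_j=g(X_{\tau+j})-g(X_j)$ for $j\le\min(\tau,n)$. Reject when $\sum y_j>(\alpha^{-1}\sum y_j^2)^{1/2}$. Under exchangeability, sign symmetry and Chebyshev's inequality give level $\alpha$. Under the change, $\mathbb Ey_j=\|g\|_2^2$ and $\mathbb Ey_j^2\le6\|g\|_2^2$. The power thus tends to one as $r\varepsilon^2\to\infty$, whatever the value of $J$.

**Remark 3.4.** For $J\ge T^{3/4}$, the boundary is attained by a single rank test that does not depend on the pair (Appendix C). In this range, knowing the two densities improves the worst-case separation by at most a constant factor.

### 3.2 Hölder changes

**Theorem 3.5 (Detection boundary for Hölder changes).** *Fix $0<s\le1$. Both parts of Theorem 3.1 hold for $\mathcal C_s(\varepsilon)$, with $J$ replaced by $\varepsilon^{-1/s}$ and with constants that also depend on $s$.*

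*In particular, suppose that $\tau/n$ lies between two positive constants. Then conclusion (i) holds for $\varepsilon\ge C'\varepsilon_T$ and conclusion (ii) holds for $\varepsilon\le c'\varepsilon_T$, where $c',C'>0$ do not depend on $T$ and*
$$
\varepsilon_T=\begin{cases}
T^{-7s/(8s+6)},&5/12\le s\le1,\\
T^{-2s/(4s+1)},&1/4\le s\le5/12,\\
T^{-5s/(4s+4)},&0<s\le1/4.
\end{cases}
$$

**Remark 3.6.** The oracle reaches the parametric rate $T^{-1/2}$ at $s=1$ and at no smaller $s$. The middle rate is the classical rate for testing an unknown Hölder alternative from unranked data (Ingster, 1987; Arias-Castro et al., 2018). The oracle is polynomially faster than that rate for $s>5/12$ and polynomially slower for $s<1/4$.

### 3.3 Detection delay

We say that $\mathcal H_J(\varepsilon)$ is *detected within $n$ steps* if the conclusion of Theorem 3.1(i) holds at $T=\tau+n$. We say that it is *hidden for $n$ steps* if the conclusion of Theorem 3.1(ii) holds there.

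**Corollary 3.7 (Worst-case delay).**

*(a) Let $\varepsilon^2\le c_*$ and $n_*=\varepsilon^{-2}\sqrt{d(J,\tau)}$, and suppose that $2C_*n_*\le\tau$. Then $\mathcal H_J(\varepsilon)$ is detected within $\lceil2C_*n_*\rceil$ steps. It is hidden for $n$ steps whenever $1\le n\le c_*n_*/3$.*

*(b) Let $J=\tau$ and $\varepsilon^2=a\tau^{-1/2}$, with $a>0$ fixed and $\tau$ sufficiently large. If $a\ge2C_*$, the class is detected within $\tau$ steps. If $a\le c_*$, it is hidden for $\lfloor\tau^{4/3}\rfloor-\tau$ steps and detected within $\lceil(2C_*\tau/a)^{4/3}\rceil$ steps.*

**Remark 3.8.** Once $n\ge\tau$, further monitoring can at most double $r$, so a condition on $r\Delta^2$ cannot show the effect in part (b). Late observations still help because they let the ranks locate the pre-change scores more precisely, which lowers $d(J,T)$. The jump occurs because $d(\tau,T)$ is constant for $\tau\le T\le\tau^{4/3}$.

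## 4 The Information Retained by Ranks

### 4.1 Detecting a change at a given resolution

The term $J^3/T^{3/2}$ has the following informal explanation. A rank locates a score to within about $T^{-1/2}$, which is $b=J/\sqrt T$ bins. The location error behaves like a Brownian bridge and moves by one bin over a stretch of length $b^{-2}$. On each of $b^2$ stretches, the ranks therefore display one of about $b$ translates of the known signal. These pieces span a space of dimension about $b^3$, and a quadratic test on that space needs signal of order $b^{3/2}$.

The proof of the next result makes this construction precise. For a function $h$ on $[0,1]$, let
$$
\omega_w(x)=\sup\{|h(y)-h(x)|:y\in[0,1],\ |y-x|\le w\}.
$$

**Proposition 4.1 (Oracle power at resolution $w$).** *For $\alpha,\delta\in(0,1)$ there are $\kappa\in(0,1/4]$ and $C_1<\infty$ with the following property. Suppose that the larger of the two samples (either one if $\tau=n$) is uniform on $[0,1]$. Suppose that the other has density $1+h$, where $h$ is piecewise continuous and $|h|\le2$. If some $w\in(0,1]$ satisfies*
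$$
\|\omega_w\|_2\le\kappa\|h\|_2,\qquad r\|h\|_2^2\ge C_1\sqrt{d(1/w,T)},
$$
*then $\mathbb P(D^\star\le T)\ge1-\delta$.*

As in Diakonikolas et al. (2015), the proof uses part of the sample to define bins. The statistic is a standard two-sample U-statistic of the kind used by Chen and Qin (2010). The new step is the choice of the subspace.

### 4.2 Changes that ranks cannot detect

Let $\psi$ be a measurable function that vanishes outside $[0,1)$ and satisfies
$$
|\psi|\le1,\qquad\int\psi(x)\,dx=\int x\psi(x)\,dx=0.\tag{3}
$$
Take $0<a\le1/2$, a width $w>0$, and an integer $K\ge1$ with $Kw\le1$. For $\sigma\in\{-1,1\}^K$, set
$$
\phi_\sigma(x)=\sum_{k=0}^{K-1}\sigma_k\psi(x/w-k),\qquad
f_0=1-\frac nT\,a\phi_\sigma,\qquad f_1=1+\frac\tau T\,a\phi_\sigma,\tag{4}
$$
and let $P_\sigma$ be the resulting law of the $p$-values.

**Proposition 4.2 (Indistinguishability for known signs).** *There is an absolute constant $C_0$ such that, for uniformly distributed $\sigma$,*
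$$
\mathbb E_\sigma\operatorname{TV}(P_\sigma,Q)\le3Kw+C_0\left(\frac{ra^2}{\sqrt{d(1/w,T)}}\right)^{1/2}.
$$

Random signs are the device of Ingster (1987) and Paninski (2008). Their argument would bound $\operatorname{TV}(\mathbb E_\sigma P_\sigma,Q)$, which concerns a tester who does not know $\sigma$. Here the average is outside the distance, so the signs are revealed and only the positions of the scores are hidden.

Following Hoeffding (1951), we write the rank likelihood as an average over these positions. Its second moment is then a functional of two independent random walks. We control it through the cancellation in (3), in the spirit of Davie's (2007) estimate for Brownian motion.

## 5 Conclusion

We have determined, up to constants, the worst-case signal that conformal $p$-values need to reveal a small histogram or Hölder change between densities with values in $[1/2,3/2]$. The oracle process attains this boundary at Ville's threshold, and no betting rule or calibration improves its order.

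The results have three main limitations. First, the score is fixed. Remark 3.3 shows that the loss can be avoided by using the score values together with knowledge of the change. Second, the lower bounds are worst-case, and particular pairs can be much easier. Third, the upper bounds concern an oracle that knows the change point, and we do not claim that adaptive histogram martingales attain them. The exact constants and the cost of an unknown change point in each range are left open.

## Appendix A. Proof of Proposition 4.1

In the appendices, $C$ denotes an absolute constant and $C_\kappa$ a constant depending only on $\kappa$. Both may change from line to line. We choose $\kappa$ at the end and take $C_1$ large in terms of $\kappa$.

### A.1 A subspace that captures the signal

Write $H=\|h\|_2^2$ and $\omega=\omega_w$. Put $m=\lfloor\max(\tau,n)/2\rfloor$ and $\nu=\lfloor\min(\tau,n)/2\rfloor$. Since $H\le4$ and $\min(\tau,n)H\ge rH\ge C_1$, we may assume that
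$$
m\ge T/5,\qquad\nu\ge\max(2,r/3),\qquad mH\ge1/\kappa .
$$
Using fixed indices, take disjoint groups $Z_1,\ldots,Z_m$ and $Y'_1,\ldots,Y'_\nu$ from the larger sample, and take $Y_1,\ldots,Y_\nu$ from the other. For $0\le k\le m$, define
$$
R(x)=\#\{i:Z_i\le x\},\qquad S_k=\{x\in[0,1]:R(x)=k\},\qquad\eta_k=\int_{S_k}h .
$$

**Lemma A.1.** *There are a nonrandom subspace $V\subseteq\mathbb R^{m+1}$, with orthogonal projection $\Pi$, and a number $\theta>0$ such that*
$$
\frac{\sqrt{\dim V}}{\theta}\le C_\kappa\frac{\sqrt{d(1/w,m)}}{H},\qquad
\mathbb P\big(m\|\Pi\eta\|^2\ge\theta\big)\ge1-C\kappa .
$$

*Proof.* Put $\ell=mw$.

**Case 1: $\ell\ge2/\kappa$.** Let $L=\lfloor\kappa\ell^2\rfloor$, so that $L\ge\kappa\ell^2/2\ge\ell$. Extend $h$ outside $[0,1]$ by its endpoint values. We define two subspaces, each from a partition of $\{0,\ldots,m\}$ into consecutive blocks, of which the last may be shorter.

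- The space $V_1$ consists of the vectors that are constant on blocks of length $\lfloor\ell/2\rfloor$. Its dimension is at most $C/w$.
- The space $V_2$ uses blocks of length $L$. It is spanned by the vectors $k\mapsto h((k-z)/m)\mathbf 1\{k\in B\}$, where $B$ is a block, $z\in\ell\mathbb Z$ and $|z|\le\sqrt{m/\kappa}+\ell$.

Counting blocks and shifts gives
$$
\dim V_2\le\Big(\frac{m+1}{L}+1\Big)\Big(\frac{2\sqrt{m/\kappa}}{\ell}+3\Big)\le C_\kappa\Big(1+\frac1{w\sqrt m}\Big)^3 .
$$
The smaller of the two dimensions is therefore at most $C_\kappa d(1/w,m)$. We show that both spaces satisfy the probability bound with $\theta=\kappa H/32$.

Let $\rho(x)=R(x)-mx$. Call $x$ *regular* if $|\rho(x)|\le\sqrt{m/\kappa}$ and
$$
|\rho(y)-\rho(x)|\le\ell/2\quad\text{for all }y\in[0,1]\text{ with }m|y-x|\le2L .
$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $j$ independent observations deviates by more than $u$ with probability at most $2e^{-2ju^2}$ (Massart, 1990). Let $I$ be an interval with endpoint $x$. Apply the inequality conditionally on the number of $Z_i$ in $I$, whose mean and variance are at most $m|I|$. This gives
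$$
\mathbb E\sup_{y\in I}|\rho(y)-\rho(x)|^2\le4m|I| .
$$
Each fixed $x$ is therefore irregular with probability at most $\kappa/4+64L/\ell^2\le65\kappa$.

Suppose that $x$ is regular and $|R(y)-R(x)|<L$. Then $m|y-x|\le2L$. Otherwise, the point $y'$ between them at distance $2L/m$ from $x$ would satisfy $|R(y')-R(x)|\ge2L-\ell/2\ge L$, which contradicts the monotonicity of $R$. Hence $|\rho(y)-\rho(x)|\le\ell/2$ whenever $R(y)$ and $R(x)$ lie in the same block of either partition.

We now construct a vector $v$ in either space. Set $v=0$ on every block that contains no value $R(x)$ with $x$ regular. For each remaining block, choose such an $x$.

- For $V_1$, put $v_k=h(x)$ on the block. If $R(y)$ is in the block, then $m|y-x|\le|R(y)-R(x)|+\ell/2\le\ell$, so $|y-x|\le w$.
- For $V_2$, let $z\in\ell\mathbb Z$ be nearest to $\rho(x)$ and put $v_k=h((k-z)/m)$ on the block. If $R(y)$ is in the block, then $|(R(y)-z)/m-y|=|\rho(y)-z|/m\le w$.

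In both cases there is a set containing all regular points on which $|v_{R(y)}-h(y)|\le\omega(y)$, and $v_{R(y)}=0$ off this set. Consequently,
$$
\langle v,\eta\rangle=\int v_{R(y)}h(y)\,dy\ge H-\int_{\text{irregular}}h^2-\kappa H .
$$
The last integral has mean at most $65\kappa H$. By Markov's inequality it is at most $H/4$ with probability at least $1-C\kappa$, and then $\langle v,\eta\rangle\ge H/2$.

Since $R(Z_1),\ldots,R(Z_m)$ enumerate $1,\ldots,m$, we also have
$$
\|v\|^2\le4+\sum_{i=1}^m\big(|h(Z_i)|+\omega(Z_i)\big)^2 .
$$
The right side has mean at most $8mH$, so it is at most $8mH/\kappa$ with probability at least $1-\kappa$. On these two events,
$$
m\|\Pi\eta\|^2\ge\frac{m\langle v,\eta\rangle^2}{\|v\|^2}\ge\frac{\kappa H}{32}.
$$

**Case 2: $\ell<2/\kappa$.** Take $V=\mathbb R^{m+1}$. Partition $[0,1]$ into cells of length $w'=1/\lceil2/(\kappa^2w)\rceil$. Then $\kappa^2w/4\le w'\le w$ and $mw'\le\kappa$.

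For a cell $I$, put $a_I=\sup_I|h|$, and call $I$ *flat* if $\sup_Ih-\inf_Ih\le a_I/2$. On a flat cell, $h$ does not change sign and $|h|\ge a_I/2$. On any other cell, $\omega\ge|h|/4$. Therefore
$$
\sum_{I\text{ flat}}w'a_I^2\le4H,\qquad\sum_{I\text{ not flat}}\int_Ih^2\le16\kappa^2H .
$$

Let $\eta^{(i)}$ be the integral of $h$ over the spacing $S_k$ whose right endpoint is $Z_i$. Call $i$ *weak* if $|\eta^{(i)}|<\kappa w'|h(Z_i)|$.

Condition on $Z_i$ lying in a flat cell $I$ with $a_I>0$. With probability at least $1-\kappa$, no other $Z_j$ lies in $I$. In that case, given the other points, $\eta^{(i)}$ is a monotone function of $Z_i\in I$ whose slope is at least $a_I/2$ in absolute value. So $i$ is weak only on a set of length at most $4\kappa w'$. It follows that $\mathbb P(i\text{ weak}\mid Z_i\in I)\le5\kappa$, and
$$
\mathbb E\sum_{i\text{ weak}}h(Z_i)^2\le m(20\kappa+16\kappa^2)H\le36\kappa mH .
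$$

The full sum $\sum_ih(Z_i)^2$ has mean $mH\ge1/\kappa$ and variance at most $4mH$. By the inequalities of Markov and Chebyshev, the indices that are not weak contribute at least $mH/2$ to it with probability at least $1-C\kappa$. On that event,
$$
m\|\eta\|^2\ge\frac{\kappa^2(mw')^2H}{2}\ge\frac{\kappa^6\ell^2H}{32}=:\theta .
$$
Finally, $m/\ell^4=w^{-4}/m^3\le d(1/w,m)$, which gives the bound on $\sqrt{\dim V}/\theta$. ∎

### A.2 A quadratic rank test

Let $e_0,\ldots,e_m$ be the coordinate vectors, and define
$$
\zeta_j=\sqrt m\,\Pi\big(e_{R(Y_j)}-e_{R(Y'_j)}\big),\qquad
W=\frac1{\nu(\nu-1)}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle,\qquad
\mathcal R=\{W>\theta/2\}.
$$
The event $\mathcal R$ depends only on the ordering of the scores, and hence only on the $p$-values. We compute its probability under $Q$ by taking all scores uniform, keeping $V$ and $\theta$ unchanged.

Given $Z=(Z_1,\ldots,Z_m)$, the $\zeta_j$ are independent and identically distributed. Their mean $\mu$ is $\sqrt m\,\Pi\eta$ under the change and $0$ under the null. In both cases their covariance satisfies $\Sigma\preceq4m\,\Pi\operatorname{diag}(|S_k|)\,\Pi$. Since $\mathbb E|S_k|^2\le2/m^2$,
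$$
\mathbb E\|\Sigma\|_F^2\le16m^2\sum_k\Pi_{kk}\,\mathbb E|S_k|^2\le32\dim V .
$$
By Lemma A.1 and (2), $\sqrt{\dim V}/(\nu\theta)\le C_\kappa/C_1$. For large $C_1$, Markov's inequality thus gives $\|\Sigma\|_F/\nu\le\kappa\theta$ with probability at least $1-\kappa$.

The conditional mean of $W$ is $\|\mu\|^2$. On the preceding event,
$$
\operatorname{Var}(W\mid Z)=\frac4\nu\mu^\top\Sigma\mu+\frac{2\|\Sigma\|_F^2}{\nu(\nu-1)}\le4\kappa\theta\|\mu\|^2+4\kappa^2\theta^2 .
$$
Under the change, $\|\mu\|^2\ge\theta$ with probability at least $1-C\kappa$. Chebyshev's inequality now yields $Q(\mathcal R)\le C\kappa$ and $P(\mathcal R^c)\le C\kappa$. Since $M_T^\star=dP/dQ$,
$$
\mathbb P(D^\star>T)\le P(M_T^\star\le1/\alpha)\le P(\mathcal R^c)+Q(\mathcal R)/\alpha\le C\kappa(1+1/\alpha).
$$
Choose $\kappa$ so that the last quantity is at most $\delta$. ∎

## Appendix B. Proof of Proposition 4.2

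### B.1 Reduction to two random walks

Sort the scores, and record $0$ for each pre-change score and $1$ for each post-change score. Given this word, the ordering and the $U_t$ have the same conditional law with or without a change. Hence $\operatorname{TV}(P_\sigma,Q)=v(\tau,n)$, where $v(i,j)$ is the distance from uniformity of the word formed by $i$ draws from $f_0$ and $j$ draws from $f_1$.

For fixed densities, $v$ is nondecreasing in each argument. Indeed, deleting a uniformly chosen $0$, or a uniformly chosen $1$, maps both laws to the corresponding laws for the smaller sample.

Put $N=2T$ and $q=n/T$. Draw $N$ independent Bernoulli$(q)$ labels, and for each label draw a score from the corresponding density. Let $\widetilde P$ be the law of the sorted word, and let $\widetilde Q=\text{Bernoulli}(q)^{\otimes N}$. The label counts $N_0,N_1$ have the same law under both, so $\operatorname{TV}(\widetilde P,\widetilde Q)=\mathbb Ev(N_0,N_1)$. Cantelli's inequality gives
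$$
\mathbb P(N_1<n)\le\frac{2n}{2n+(n+1)^2}\le\frac13,
$$
and likewise $\mathbb P(N_0<\tau)\le1/3$. Thus $v(\tau,n)\le3\operatorname{TV}(\widetilde P,\widetilde Q)$.

By (4), the scores in this experiment are uniform. Given the scores, the labels are independent, and the label $\xi$ at position $x$ has density $1+(\xi-q)a\phi_\sigma(x)$ relative to Bernoulli$(q)$.

Replace the sorted scores by $\Gamma_1/N,\ldots,\Gamma_N/N$, where the $\Gamma_i$ are the arrival times of a unit-rate Poisson process. Call the new law of the word $\overline P$. Only the points in $[0,Kw)$ affect the word. Their number changes from binomial to Poisson, while their positions given that number keep the same law. The bound $\operatorname{TV}(\text{Bin}(N,x),\text{Poisson}(Nx))\le x$ (Barbour and Hall, 1984) therefore gives $\operatorname{TV}(\widetilde P,\overline P)\le Kw$.

With $\chi_\sigma$ the chi-square divergence of $\overline P$ from $\widetilde Q$, we obtain
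$$
\operatorname{TV}(P_\sigma,Q)\le3Kw+\tfrac32\sqrt{\chi_\sigma}.\tag{5}
$$

Rescale by setting $\ell=Nw$, $\psi_k(y)=\psi(y/\ell-k)$ and $\phi=\sum_k\sigma_k\psi_k$. We call $[k\ell,(k+1)\ell)$ the $k$th cell. Let $\Gamma'$ be an independent copy of $\Gamma$. Squaring the likelihood ratio and averaging over the labels gives
$$
1+\chi_\sigma=\mathbb E_{\Gamma,\Gamma'}\prod_{i=1}^N\big(1+\beta\phi(\Gamma_i)\phi(\Gamma'_i)\big),\qquad\beta=q(1-q)a^2=\frac{2ra^2}{N}.\tag{6}
$$
All factors are positive. Put $\gamma=\beta N/\sqrt{d(N/\ell,N)}$. We shall prove that
$$
\mathbb E_\sigma\chi_\sigma\le C\gamma\quad\text{whenever }\gamma\text{ is below an absolute constant.}\tag{7}
$$
For such $\gamma$, the proposition follows from (2), (5) and Jensen's inequality. For larger $\gamma$, it holds trivially once $C_0$ is large.

If $\ell\ge\sqrt N$, then $\gamma=\beta N$ and $\chi_\sigma\le e^\gamma-1$, which proves (7).

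For the other cases we need bounds on the density $g_j$ of $\Gamma_j$. Stirling's formula gives $\|g_j\|_\infty\le Cj^{-1/2}$. For $j\ge2$, unimodality gives $\|g_j'\|_1=2\|g_j\|_\infty$. For $j\ge6$, split $j$ into three nearly equal parts and write $g_j''=g_{j_1}'*g_{j_2}'*g_{j_3}$. This yields
$$
\|g_j''\|_1\le Cj^{-1},\qquad\|g_j''\|_\infty\le Cj^{-3/2}\qquad(j\ge6).\tag{8}
$$

### B.2 The case $1\le\ell\le\sqrt N$

Let $A_{kl}=\sum_{i\le N}\psi_k(\Gamma_i)\psi_l(\Gamma'_i)$. The product in (6) is at most $\exp\{\beta(S_{\rm off}+S_{\rm diag})\}$, where
$$
S_{\rm off}=\sum_{k\ne l}\sigma_k\sigma_lA_{kl},\qquad S_{\rm diag}=\sum_kA_{kk}.
$$

**The off-diagonal sum.** The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that, for fixed $A$, convex $F$ and an independent copy $\sigma'$ of $\sigma$,
$$
\mathbb EF\Big(\sum_{k\ne l}\sigma_k\sigma_lA_{kl}\Big)\le\mathbb EF\Big(4\sum_{k\ne l}\sigma_k\sigma'_lA_{kl}\Big).
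$$
Both walks increase, so the pairs $(k,l)$ with $A_{kl}\ne0$ can be listed with both coordinates nondecreasing. Each product $\sigma_k\sigma'_l$ in this list contains a sign that appears in no earlier product. The products are therefore independent uniform signs.

Let $Y_k$ be the total number of arrivals of $\Gamma$ in cell $k$. These counts are independent Poisson$(\ell)$ variables, and $\sum_l|A_{kl}|\le Y_k$. Using $\cosh x\cosh y\le\cosh(|x|+|y|)$, we obtain
$$
\mathbb Ee^{\lambda S_{\rm off}}\le\mathbb E\prod_{k\ne l}\cosh(4\lambda A_{kl})\le\prod_k\mathbb E\cosh(4\lambda Y_k).
$$
For $|x|\le4$ and $\ell\ge1$,
$$
\mathbb E\cosh(xY_k)=e^{\ell(\cosh x-1)}\cosh(\ell\sinh x)\le e^{C\ell^2x^2}.
$$
There are at most $N/\ell$ cells. Taking $\lambda=\pm(N\ell)^{-1/2}$ gives
$$
\mathbb E\exp\big(|S_{\rm off}|/\sqrt{N\ell}\big)\le C.\tag{9}
$$

**The diagonal sum.** Condition on $\Gamma$. Then $S_{\rm diag}=\sum_{i\le N}b_i(\Gamma'_i)$, where $b_i=\sum_k\psi_k(\Gamma_i)\psi_k$. Each $b_i$ is bounded by one, is supported on a single cell, and is orthogonal to affine functions. For all $y\ge0$ and $i,j\ge1$,
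$$
\mathbb E|b_i(y+\Gamma'_j)|\le C\ell j^{-1/2},\qquad
|\mathbb Eb_i(y+\Gamma'_j)|\le C\min(1,\ell^3j^{-3/2}).
$$
The second bound is trivial for $j<6$. For $j\ge6$, subtract from $g_j$ its affine Taylor approximation on the translated cell and apply (8). Summed over $j\le N$, the two bounds are at most $C\ell\sqrt N$ and $C\ell^2$, respectively.

Put $B_i=\sum_{j\le i}b_j(\Gamma'_j)$, and let $\mathcal F_i$ be generated by $\Gamma$ and $\Gamma'_1,\ldots,\Gamma'_i$. By the Markov property, for $0\le i\le N$,
$$
\mathbb E[(B_N-B_i)^2\mid\mathcal F_i]
\le\sum_{j=i+1}^N\mathbb E\Big[|b_j(\Gamma'_j)|\big(1+2\,|\mathbb E[B_N-B_j\mid\mathcal F_j]|\big)\Bigm|\mathcal F_i\Big]
\le\Lambda^2,
$$
where $\Lambda=C\ell^{3/2}N^{1/4}\ge1$. The same bound then holds at stopping times.

The John–Nirenberg stopping argument turns this into an exponential bound. Set $i_0=0$. Let $i_{k+1}$ be the first $i\in(i_k,N]$ with $|B_i-B_{i_k}|\ge8\Lambda$, or $\infty$ if there is none.

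On $\{i_k\le N\}$, the conditional mean of $|B_N-B_{i_k}|$ given $\mathcal F_{i_k}$ is at most $\Lambda$. On $\{i_{k+1}\le N\}$, its conditional mean given $\mathcal F_{i_{k+1}}$ is at least $7\Lambda$. Hence $\mathbb P(i_k\le N)\le7^{-k}$. The increments of $B$ are at most one in absolute value, so $\mathbb P(|B_N|\ge9k\Lambda)\le7^{-k}$. Therefore
$$
\mathbb E\exp\big(|S_{\rm diag}|/(9\Lambda)\big)\le C.\tag{10}
$$

**Combining the two sums.** In the present range,
$$
\frac N{\sqrt{d(N/\ell,N)}}=\max\{\sqrt{N\ell},\ \ell^{3/2}N^{1/4}\}.
$$
Let $\Theta$ be a sufficiently large absolute multiple of this number, and put $S=|S_{\rm off}|+|S_{\rm diag}|$. By (9), (10) and the Cauchy–Schwarz inequality, $\mathbb Ee^{S/\Theta}\le C$. For small $\gamma$ we have $\beta\Theta\le1$, and convexity gives
$$
\mathbb E_\sigma\chi_\sigma\le\mathbb Ee^{\beta S}-1\le\beta\Theta\,\big(\mathbb Ee^{S/\Theta}-1\big)\le C\gamma .
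$$

### B.3 The case $\ell<1$

Here $\gamma=\beta\ell^2\sqrt N$, and we prove the bound for each fixed $\sigma$. All norms in this subsection are supremum norms.

Let $Gf(y)=\int_0^\infty f(y+z)e^{-z}\,dz$ be the transition operator of the walk. For bounded Lipschitz $f$, integration by parts gives $G(f')=Gf-f$. Put $\Phi(y)=\int_0^y\phi$ and $\Psi(y)=\int_0^y\Phi$. By (3), both vanish at all cell endpoints, so $\|\Phi\|\le\ell$ and $\|\Psi\|\le\ell^2$.

The identities $G\phi=G\Phi-\Phi$ and $G\Phi=G\Psi-\Psi$ give
$$
\|G\phi\|\le2\ell,\qquad\|G\Phi\|\le2\ell^2,\qquad\|G^2\phi\|\le4\ell^2 .
$$
For $j\ge6$ we have $G^j\phi(y)=\int\Psi(y+z)g_j''(z)\,dz$. Since $G$ is a contraction, (8) gives $\|G^j\phi\|\le C\ell^2/j$ for all $j\ge2$. Finally, $\phi\Phi=(\Phi^2)'/2$, so
$$
\|G(\phi\,G\phi)\|\le\|G\Phi\|+\tfrac12\|G(\Phi^2)-\Phi^2\|\le3\ell^2 .
$$

Let $G_2=G\otimes G$, and define
$$
b(y,y')=\phi(y)\phi(y'),\qquad u(y,y')=\sum_{j\ge1}G^j\phi(y)\,G^j\phi(y').
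$$
The preceding bounds show that the series converges uniformly and that
$$
G_2(b+u)=u,\qquad\|u\|\le C\ell^2,\qquad\|G_2(bu)\|\le\sum_{j\ge1}\|G(\phi\,G^j\phi)\|^2\le C\ell^4 .
$$
For small $\gamma$ we have $\beta\|u\|\le C\gamma\le1/2$, and hence
$$
G_2[(1+\beta b)(1+\beta u)]=1+\beta u+\beta^2G_2(bu)\le(1+C\beta^2\ell^4)(1+\beta u).
$$
Multiply the product in (6) by $1+\beta u(\Gamma_N,\Gamma'_N)$, and apply this inequality $N$ times by successive conditioning. The result is
$$
1+\chi_\sigma\le\frac{1+\beta\|u\|}{1-\beta\|u\|}\,e^{CN\beta^2\ell^4}\le1+C\gamma .
$$
This completes the proof of (7). ∎

## Appendix C. Proofs for Section 3

### C.1 Upper bounds in Theorems 3.1 and 3.5

Let $g$ be the density of the larger sample, $F$ its distribution function, and $f$ the other density. Applying $F$ to all scores leaves the $p$-values unchanged. It places us in the setting of Proposition 4.1 with
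$$
h=(f/g-1)\circ F^{-1},\qquad|h|\le2,\qquad\|h\|_2^2=\int\frac{(f-g)^2}{g}\ge\tfrac23\varepsilon^2 .
$$

For a pair in $\mathcal H_J(\varepsilon)$, the function $h$ takes values $h_1,\ldots,h_J$ on consecutive intervals of length at least $1/(2J)$. With $w=\kappa^2/(16J)$,
$$
\|\omega_w\|_2^2\le2w\sum_{j<J}(h_j-h_{j+1})^2\le8w\sum_jh_j^2\le16wJ\|h\|_2^2=\kappa^2\|h\|_2^2 .
$$

For a pair in $\mathcal C_s(\varepsilon)$, the ratio $f/g$ has Hölder constant at most $8$, and $F^{-1}$ is $2$-Lipschitz. With $w=(\kappa\varepsilon/32)^{1/s}$, we obtain $\omega_w\le16w^s\le\kappa\|h\|_2$.

In both cases, Proposition 4.1 and (2) prove part (i). ∎

For Remark 3.4, note that $\dim V_1\le C_\kappa J\le C_\kappa d(J,T)$ when $J\ge T^{3/4}$. The test $\mathcal R$ may then use $V_1$ or $\mathbb R^{m+1}$, neither of which depends on $h$. The argument of Section A.2 is unchanged if $H$ is replaced in $\theta$ by its lower bound $2\varepsilon^2/3$.

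### C.2 Lower bounds in Theorems 3.1 and 3.5

Put $\delta_0=\delta/6$. Given a nonzero $\psi$ satisfying (3) and a width $w\le\delta_0$, take
$$
K=\lfloor\delta_0/w\rfloor,\qquad a^2=\frac{2\varepsilon^2}{\delta_0\|\psi\|_2^2}.
$$
Then $\delta_0/2\le Kw\le\delta_0$, so the pairs in (4) satisfy $\|f_1-f_0\|_2^2=a^2Kw\|\psi\|_2^2\ge\varepsilon^2$. For small $c_*$ we have $a\le1/2$, so both densities lie in $[1/2,3/2]$.

For histograms with $J\ge4/\delta_0$, take $w=4/J$. Let $\psi$ equal $1,-1,-1,1$ on the four quarters of $[0,1)$. The pairs then belong to $\mathcal H_J(\varepsilon)$.

For the Hölder class, fix a nonzero $\psi$ that satisfies (3) and is $1$-Lipschitz on $\mathbb R$, so that $|\psi|\le1/2$. Take $w=a^{1/s}$, which is at most $\delta_0$ for small $c_*$. The pairs belong to $\mathcal C_s(\varepsilon)$ because
$$
a|\phi_\sigma(x)-\phi_\sigma(y)|\le w^s\min(1,|x-y|/w)\le|x-y|^s .
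$$

In these two cases, $1/w$ is a constant multiple of $J$ and of $\varepsilon^{-1/s}$, respectively. By (2) and Proposition 4.2, some $\sigma$ has $\operatorname{TV}(P_\sigma,Q)\le\delta$ once $c_*$ is small enough.

It remains to treat histograms with $J<4/\delta_0$, for which $d(J,T)\le(4/\delta_0)^4$. In (4), replace $\phi_\sigma$ by the function equal to $1$ on the first bin, $-1$ on the second and $0$ elsewhere. Take $a^2=J\varepsilon^2/2$, so that $\|f_1-f_0\|_2=\varepsilon$, and $a\le1/2$ for small $c_*$. The Kullback–Leibler divergence of the scores from independent uniform variables is at most
$$
\tau\|f_0-1\|_2^2+n\|f_1-1\|_2^2=r\varepsilon^2 .
$$
Data processing and Pinsker's inequality give $\operatorname{TV}(P,Q)\le\sqrt{r\varepsilon^2/2}\le\delta$ for small $c_*$. In every case, (1) completes part (ii).

For the rates in Theorem 3.5, substitution shows that $T\varepsilon_T^2=\sqrt{d(\varepsilon_T^{-1/s},T)}$. The function $d(\varepsilon^{-1/s},T)$ is nonincreasing in $\varepsilon$. Since $r\asymp T$ and $\varepsilon_T\le1$, the stated conditions on $\varepsilon$ imply those of parts (i) and (ii). ∎

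### C.3 Proof of Corollary 3.7

For $n\le\tau$ we have $n/2\le r\le n$ and $d(J,\tau)/8\le d(J,T)\le d(J,\tau)$. Part (a) now follows from Theorem 3.1. So does the first claim of part (b), because $d(\tau,\tau)=\tau$.

Let $a\le c_*$. At $T=\lfloor\tau^{4/3}\rfloor$ we have $d(\tau,T)=\tau$ and $r\varepsilon^2\le a\sqrt\tau$, so Theorem 3.1(ii) applies. At $n=\lceil(2C_*\tau/a)^{4/3}\rceil$ we have $r\varepsilon^2\ge a\sqrt\tau/2$. For large $\tau$ we also have $d(\tau,T)\le\tau a^2/(4C_*^2)$, so Theorem 3.1(i) applies. ∎
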